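# Nearly uniformly best treatment rules for unbalanced normal experiments with many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a balanced normal experiment, the empirical success rule is the best symmetric treatment rule at every state of the world. This paper studies what survives of that property in unbalanced designs. I assume that the estimates for $K$ treatments are independent and normal with known precisions, and that precisions are matched with treatments at random. I construct a single rule that, given a fraction $\varepsilon$ more data, nearly matches the best symmetric rule for each state. Its shortfall is a vanishing share of the range of welfare, uniformly over states, when $\varepsilon$ is fixed and the number of well-sampled treatments grows. If sample sizes have bounded ratios, it suffices that $\varepsilon$ be of larger order than $\log\log K/\log K$. This order is sharp: below it, there are asymptotically balanced designs in which every rule falls short by almost the entire range at some state. Finally, in a design with two equally common sample sizes in ratio $M$, rules that score each treatment by an increasing function of its own estimate cannot achieve this guarantee with any fixed multiple of the data below $M$.

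## 1 Introduction

An experiment that compares many treatments seldom measures all of them equally well, and a decision maker must choose among them anyway. Following Wald (1950) and Manski (2004), a rule for making this choice is judged by its regret, the expected welfare lost relative to the best treatment.

For balanced experiments the problem has an unusually complete solution. Bahadur (1950), Bahadur and Goodman (1952), and Lehmann (1966) showed that, under a monotone likelihood ratio, the empirical success rule minimizes regret *at every state* among symmetric rules. A minimax decision maker and all Bayesians with symmetric beliefs can therefore use the same rule. Masten (2023) applied this theorem to the normal limit experiment, extending the optimality result of Hirano and Porter (2009) to many treatments. His argument needs asymptotically equal sample sizes. His computations show that the empirical success rule can do badly without them, and he left the unbalanced case open.

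In this paper, I ask whether an unbalanced experiment also has one rule that serves all of these decision makers. The estimates are independent and normal, with known precisions $n_1\ge\dots\ge n_K$ that are matched with treatments at random. The benchmark is the best symmetric rule for the true state. Equivalently, it is an oracle who knows the list of $K$ welfare values but not their order. The design enters through

$$\lambda=\max_k \frac{n_k}{n_1}\log k. \tag{1}$$

This number is of order $\log K$ when $n_1/n_K$ is bounded. It is also large whenever many precisions are comparable to the largest, however small the others are.

In the first part, I construct a rule that uses a fraction $\varepsilon\le1$ more data than the oracle and needs no prior. For $\lambda\ge3$, its regret at every state exceeds the oracle's by at most a constant times $(\log\lambda/(\varepsilon\lambda))^{1/3}$ times the range of welfare. Up to a vanishing error, knowing the welfare values is thus worth only a vanishing fraction of the sample as $\lambda\to\infty$.

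In the second part, I show that the threshold $\log\lambda/\lambda$ for $\varepsilon$ cannot be lowered in general. In particular, with no additional data, the conclusion of the balanced theorem can fail completely even when $n_1/n_K\to1$. I also show that the empirical success rule, fixed shrinkage rules, and lower confidence bound rules do not share the guarantee of the first part.

Most related work concerns either the worst state or one given prior. Schlag (2006), Stoye (2009), and Chen and Guggenberger (2025) derive exact minimax-regret rules for particular designs. Guggenberger and Huang (2025) compute such rules for unequal samples, and Joo (2025) studies them in the normal experiment with a general covariance matrix. Mahdian et al. (2022) approximate the minimax regret within a constant factor. Abughalous and Miescke (1989) study Bayes rules for unequal samples.

Guarantees at every state are rarer. Xiao et al. (2021) show that instance optimality is impossible without symmetry. The oracle used here comes from compound decision theory (Robbins, 1951); see Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). Empirical Bayes results on selection, such as Coey and Hung (2022), Chen (2022), and Gu and Koenker (2023), are designed for choosing a sizable share of the units. Choosing one treatment depends on the extreme tail of the welfare distribution, which the data may not reveal. The closest question is that of Azizzadenesheli et al. (2023), who select one of several i.i.d. rewards observed with unequal normal noise. They show that natural rules fail, and obtain constant-factor guarantees under conditions on the noise or the reward distribution. I know of no earlier result that is asymptotically exact, uniformly over states, in unbalanced designs.

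Several ingredients are borrowed. Splitting a normal estimate by adding noise is standard (e.g., Rasines and Young, 2023). So is choosing by penalized hold-out welfare (e.g., Mbakop and Tabord-Meehan, 2021). Trading knowledge of a prior for additional resources is in the spirit of Bulow and Klemperer (1996). The lower bound uses sparse normal mixtures of the kind studied by Ingster (1997) and Donoho and Jin (2004).

## 2 A nearly uniformly best rule for unbalanced designs

Section 2.1 describes the model and the benchmark. Section 2.2 defines the rule, and section 2.3 states its guarantees.

### 2.1 Setup

The state $\theta\in\mathbb R^K$ lists the welfare of $K\ge2$ treatments. Its *range* is $\Delta(\theta)=\max_j\theta_j-\min_j\theta_j$. A *design* $n$ consists of $K$ arms with precisions $n_1\ge\dots\ge n_K>0$. Arm $k$ tests treatment $\pi(k)$, where $\pi$ is a permutation.

**Assumption 1** (Normal estimates) Given $\pi$, the estimates $X_k\sim\mathcal N(\theta_{\pi(k)},1/n_k)$ are independent, and the $n_k$ are known.

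This holds exactly for normal outcomes with unit variance and sample sizes $n_k$. It is also the limit experiment in section 2.4 of Masten (2023), without his balance assumption.

**Assumption 2** (Symmetry) The permutation $\pi$ is uniformly distributed. A rule chooses an arm, possibly at random, using only $X=(X_1,\dots,X_K)$ and the design.

Assumption 2 has two readings. In the first, sample sizes are assigned to treatments by lottery, and rules ignore the names of the treatments. In the second, the allocation is fixed and prior information is symmetric. Indeed, every exchangeable prior is a mixture of uniform distributions over the rearrangements of a vector.

Let $D_k=\max_j\theta_j-\theta_{\pi(k)}$ be the regret of arm $k$. Let $R_n(\delta,\theta)$ be the expected regret of the arm chosen by the rule $\delta$. The benchmark is

$$R_n^*(\theta)=\inf_\delta R_n(\delta,\theta)=\mathbb E\min_k\rho_k,\qquad \rho_k=\mathbb E[D_k\mid X].$$

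The minimizing rule may depend on $\theta$, and I call it the *oracle*. The function $R_n^*$ is unchanged when the precisions are rearranged. It weakly decreases when they rise, since one can always add noise. When all $n_k$ are equal, the Bahadur–Goodman–Lehmann theorem says that the empirical success rule attains $R_n^*(\theta)$ for every $\theta$.

For a rule that is given a fraction $\varepsilon$ more data, define the *excess regret*

$$\mathcal E_\varepsilon(\delta,\theta)=R_{(1+\varepsilon)n}(\delta,\theta)-R_n^*(\theta).$$

### 2.2 The shortlist rule

Two operations on a normal estimate require no knowledge of its mean. It can be *coarsened* to any lower precision by adding independent normal noise. An estimate $X$ with precision $a+b$ can also be *split* into independent estimates with precisions $a$ and $b$:

$$X+\xi\sqrt{\frac{b}{a(a+b)}}\qquad\text{and}\qquad X-\xi\sqrt{\frac{a}{b(a+b)}},$$

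where $\xi$ is an independent standard normal.

Fix $\varepsilon\in(0,1]$ and a small tolerance $\eta>0$, and let $\gamma=1+\varepsilon/2$. Part of the construction is used only when

$$\lambda\ge3\qquad\text{and}\qquad \eta^3\varepsilon\lambda\ge\log\lambda. \tag{2}$$

The *shortlist rule* takes data from the design $(1+\varepsilon)n$ and has three steps.

**Splitting.** Split each estimate into a screening estimate with precision $\gamma n_k$ and a validation estimate $V_k$ with precision $\varepsilon n_k/2$.

**Screening.** Use the screening estimates to form sets of arms $A$, called shortlists, each with a weight $w_A$.

- *Type 1.* For each $j\ge0$, group the arms with $n_K\gamma^{j-1}<n_k\le n_K\gamma^j$, and coarsen their screening estimates to precision $n_K\gamma^j$. In each nonempty group, the arm with the largest estimate is a shortlist, with weight $\eta/(4(j+1)^2)$.
- *Type 2,* included only if (2) holds. Let $L$ be the largest integer with $Ke^{-\eta L}\ge e^{\eta\lambda}$. Let $k_i=\lfloor Ke^{-\eta(L-i)}\rfloor$ for $0\le i\le L$. For $1\le i\le L$, define the *block* $B_i=\{k_{i-1}+1,\dots,k_i\}$ and its lowest precision $\nu_i=n_{k_i}$. For $i\le L-1$, coarsen the screening estimates in $B_i$ to precision $\gamma\nu_i$, and call the results $Y_k$. For every $r\le|B_i|$, the $r$ arms of $B_i$ with the largest $Y_k$ form a shortlist, with weight $\eta/(6i^2r^2)$.

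The weights sum to less than $\eta$.

**Validation.** Let $\bar V_A$ be the average of $V_k$ over $A$, and let $s_A=|A|^{-1}\big(\sum_{k\in A}2/(\varepsilon n_k)\big)^{1/2}$ be its standard error. Choose the shortlist that maximizes

$$\bar V_A-p_A,\qquad p_A=s_A\sqrt{2\log(1/w_A)},$$

and choose an arm uniformly from it.

### 2.3 Uniform near-optimality

**Theorem 1** *There are universal constants $\eta_0\in(0,1/e)$ and $C$ with the following property. Suppose assumptions 1 and 2 hold. Let $n$ be any design, let $\varepsilon\in(0,1]$ and $\eta\in(0,\eta_0]$, and let $\delta$ be the shortlist rule.*

*(a) For every $\theta\in\mathbb R^K$,*

$$\mathcal E_\varepsilon(\delta,\theta)\le C\sqrt{\frac{\log(1/(\varepsilon\eta))}{\varepsilon n_K}}.$$

*(b) If (2) holds, then for every $\theta\in\mathbb R^K$,*

$$\mathcal E_\varepsilon(\delta,\theta)\le C\eta\,\Delta(\theta).$$

All proofs are in appendices A and B. The bound in part (a) does not depend on $K$, although the minimax regret grows like $\sqrt{\log K}$ when precisions are of constant order. Part (b) is the main result. For $\lambda\ge3$, taking the smallest $\eta$ that satisfies (2) gives a rule with

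$$\mathcal E_\varepsilon(\delta,\theta)\le C\left(\frac{\log\lambda}{\varepsilon\lambda}\right)^{1/3}\Delta(\theta)\qquad\text{for all }\theta. \tag{3}$$

If that $\eta$ exceeds $\eta_0$, then (3) holds for any rule once $C\ge1/\eta_0$. The bound places no restriction on $n_1/n_K$, on the strength of the signal, or on the shape of the welfare distribution.

Integrating either bound over an exchangeable prior compares the shortlist rule with the Bayes rule for that prior. Hence one rule is nearly Bayes for all such priors at once. The next result restates the comparison with the decision maker's own data held fixed.

**Corollary 1** *Suppose assumptions 1 and 2 hold, and consider designs with $\lambda\to\infty$. There are numbers $\varepsilon\to0$ and rules $\delta$ for the design $n$ such that, uniformly in $\theta$,*

$$R_n(\delta,\theta)\le R^*_{n/(1+\varepsilon)}(\theta)+o(1)\,\Delta(\theta).$$

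*If $n_1/n_K$ is bounded, the same rules are also asymptotically minimax:*

$$\frac{\sup_\theta R_n(\delta,\theta)}{\inf_{\delta'}\sup_\theta R_n(\delta',\theta)}\to1.$$

**Remark 1** Part (a) also holds for binary outcomes, with integer sample sizes $n_k$ for the oracle and $\lceil(1+\varepsilon)n_k\rceil$ for the rule. Use only type 1 shortlists. Rank group $j$ on $\lfloor n_K\gamma^j\rfloor$ observations per arm, and validate on $\lceil\varepsilon n_k/2\rceil$ others. The proof uses only the monotone likelihood ratio within groups and tail bounds for the validation means, which Hoeffding's inequality supplies.

### 2.4 Discussion

The rule never estimates the distribution of welfare. Within a group of equally precise arms, the oracle chooses the largest estimate, so its knowledge matters only for choosing a group.

If the noise in a group is small relative to $\Delta(\theta)$, validation measures the welfare of the group's winner well enough. If the noise is large, no single arm can be validated. The key step in the proof is that slightly more data then replaces the oracle's one winner with many arms that are nearly as good or better on average. Their average can be validated.

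## 3 Limits on what treatment rules can achieve

I first show that theorem 1 uses the right amount of additional data. I then compare the shortlist rule with the rules in common use.

### 3.1 How much additional data is needed

When $n_1/n_K$ is bounded, (3) shows that excess regret is $o(\Delta(\theta))$ as soon as $\varepsilon$ is of larger order than $\log\log K/\log K$. Below that order, it can be almost the largest value possible.

**Theorem 2** *Suppose assumptions 1 and 2 hold. Let $\varepsilon=\varepsilon_K\ge0$ satisfy $\varepsilon_K=o(\log\log K/\log K)$. There are designs with $K$ arms and $1\le n_K\le n_1=1+o(1)$ such that, as $K\to\infty$,*

$$\inf_\delta\ \sup_{\theta:\,\Delta(\theta)>0}\frac{\mathcal E_\varepsilon(\delta,\theta)}{\Delta(\theta)}\to1.$$

*The limit is unchanged if the supremum is restricted to suitable states that take two values and have $\Delta(\theta)\sim\sqrt{2\log K}$.*

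These designs have $\lambda\sim\log K$, so the threshold $\log\lambda/\lambda$ in (3) is sharp in order. The theorem also shows that the rate $\sqrt{\log(1/\varepsilon)/\varepsilon}$, which part (a) gives when $\eta=\varepsilon$, is the best possible among bounds free of $K$. A bound of smaller order would be $o(\sqrt{\log K})$ when $\varepsilon_K\log K/\log\log K$ tends to zero slowly enough.

The construction divides the arms into classes, with larger classes slightly less precise. For each class there is a prior under which its winner is almost certainly a good treatment, while the other classes are useless. The oracle knows which class to use, but the data do not reveal it.

### 3.2 Comparison with index rules

An *index rule* chooses an arm that maximizes a score $f(x,\nu)$ of its own estimate $x$ and precision $\nu$, where $f$ is strictly increasing in $x$. The function $f$ may depend on the design, but not on the data. This class contains the normal analogues of the three main rules compared by Masten (2023). It also contains lower confidence bound rules and the Bayes rule for any fixed nondegenerate i.i.d. prior.

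**Theorem 3** *Suppose assumptions 1 and 2 hold. Fix $M>1$ and $\varepsilon\in[0,M-1)$. For even $K$, let half of the arms have precision $M$ and half have precision $1$. Then*

$$\liminf_{K\to\infty}\ \inf_{\text{index rules }\delta}\ \sup_{\theta:\,\Delta(\theta)>0}\frac{\mathcal E_\varepsilon(\delta,\theta)}{\Delta(\theta)}>0.$$

With $M$ times the data, one can coarsen every arm to precision $M$ and use the empirical success rule. This is Schlag's (2006) device of discarding observations, and its excess regret is never positive. By the standard of theorem 3, no index rule needs less data than this. The shortlist rule needs only the factor $1+o(1)$.

### 3.3 Discussion

Uniform optimality therefore extends to unbalanced normal experiments with many treatments, in an approximate form. In general it costs a vanishing fraction of the sample, and it requires a rule that uses the arms jointly.

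The results have limits. The constants in theorem 1 are large and the rate is logarithmic, so the theorem does not show that the rule performs well for moderate $K$. I do not claim that the exponent $1/3$ is sharp. A single very bad treatment increases $\Delta(\theta)$ and weakens part (b), though not part (a). Finally, I prove part (b) only for normal estimates, and assumption 2 excludes settings where sample sizes carry information about treatment quality.

## A Proofs

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. I write $a\lesssim b$ if $a$ is at most a universal constant times $b$. I use two standard facts. First, $\phi(u)/\bar\Phi(u)\ge u$, and hence

$$\bar\Phi(u')/\bar\Phi(u)\ge e^{(u^2-u'^2)/2}\qquad\text{for }0\le u'\le u. \tag{4}$$

Second, Fano's inequality says that for distributions $P_0,\dots,P_J$ and any randomized guess $\hat\jmath$,

$$\frac1J\sum_{j=1}^J P_j(\hat\jmath=j)\le\frac{\max_j \mathrm{KL}(P_j\|P_0)+\log2}{\log J}. \tag{5}$$

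Theorem 1 is trivial when $\Delta(\theta)=0$. The shortlist rule and $\lambda$ are unaffected by a change in the origin and unit of welfare, with precisions rescaled accordingly. In proving that theorem, and in appendix B, I therefore take $\max_j\theta_j=0$ and $\Delta(\theta)=1$.

An arm with precision $\nu$ then has $X_k=-D_k+Z_k/\sqrt\nu$, where $D_k\in[0,1]$ and $Z_k$ is standard normal. Its likelihood at $D_k=t$ is proportional to

$$\mathcal L_k(t)=\exp(-\nu X_kt-\nu t^2/2).$$

Let $D$ be the regret of a uniformly chosen treatment. For a positive function $g$ on $[0,1]$, write

$$\langle g\rangle=\mathbb E[Dg(D)]/\mathbb E[g(D)].$$

If $g/h$ is nonincreasing, then $\langle g\rangle\le\langle h\rangle$. Write $\bar D_A$ for the average of $D_k$ over $A$. Lemmas S2–S4 are in appendix B.

**Lemma S1** *Condition on everything except the validation noise. For every shortlist $A$, the conditional expected regret of the shortlist rule is at most*

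$$\bar D_A+2p_A+\eta\min\{1,\sqrt{2/(\varepsilon n_K)}\}.$$

**Proof** For each shortlist $A'$, let $e_{A'}=\bar V_{A'}+\bar D_{A'}\sim\mathcal N(0,s_{A'}^2)$. The chosen shortlist $\hat A$ has a score at least that of $A$, and its regret is at most one. Thus

$$\bar D_{\hat A}\le\bar D_A+p_A+|e_A|+\min\Big\{1,\sum_{A'}(e_{A'}-p_{A'})_+\Big\}.$$

We have $\mathbb E|e_A|\le s_A\le p_A$. Also $\mathbb P(e_{A'}>p_{A'})\le w_{A'}$ and $\mathbb E(e_{A'}-p_{A'})_+\le s_{A'}w_{A'}$. The result follows because $s_{A'}^2\le2/(\varepsilon n_K)$ and the weights sum to less than $\eta$. □

**Proof of theorem 1(a)** Give the oracle the coarsened estimates used for the type 1 shortlists. Their precisions are at least $n_k$, so this can only help it. By lemma S2, the oracle can restrict attention to group winners. Hence $R_n^*(\theta)\ge\mathbb E\min_A\bar D_A$, with the minimum over type 1 shortlists.

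The winner of group $j$ has

$$p_A^2\le\frac{6\gamma^{-j}}{\varepsilon n_K}\log\frac{4(j+1)^2}{\eta}\lesssim\frac{\log(1/(\varepsilon\eta))}{\varepsilon n_K},$$

because $\log(j+1)\le\log(1/\varepsilon)+\varepsilon(j+1)$ and $\varepsilon j\gamma^{-j}\le2$. Apply lemma S1. □

**Proof of theorem 1(b)** Condition (2) gives $\lambda\ge1/(\varepsilon\eta^3)$. In particular, $1/\varepsilon\le\lambda$, $1/\eta\le\lambda$, and $\eta\lambda\ge\eta^{-2}$. I take $\eta_0$ small enough for the numerical inequalities below.

*Step 1: Weak signals.* Suppose $n_1\lambda<\eta^2$. Then $n_k\lesssim\eta^2/\log(k+1)$ for all $k$, by (1). Consider either of the designs $n$ and $(1+\varepsilon)n$. The oscillation $o_k$ of $\log\mathcal L_k$ on $[0,1]$ is at most $4n_k+\sqrt{2n_k}|Z_k|$. A union bound gives $\mathbb E\max_k|Z_k|/\sqrt{\log(k+1)}\lesssim1$, so $\mathbb E\max_ko_k\lesssim\eta$.

The average of the $\rho_k$ is $\mathbb ED$. Lemma S2 therefore gives $|\rho_a-\mathbb ED|\le\max_ko_k$ for all $a$. Every rule in either design thus has regret $\mathbb ED+O(\eta)$, which proves the claim in this case. From now on, assume $n_1\lambda\ge\eta^2$.

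*Step 2: The blocks.* Let $m_i=|B_i|$, $\ell_i=\log m_i$, and $q_i=e^{-\varepsilon\ell_i/32}$. The number $m_i$ is within one of $Ke^{-\eta(L-i)}(1-e^{-\eta})$, and $e^{\eta\lambda}\le Ke^{-\eta L}<e^{\eta\lambda+\eta}$. Since $\eta\lambda\ge\eta^{-2}$, it follows that

$$m_i\le m_{i+1}\le(1+2\eta)m_i,\qquad \ell_i\ge\eta\lambda/2+\eta i,\qquad k_1\le e^{2\eta\lambda}. \tag{6}$$

By (2) and (6),

$$\sum_iq_i\le\frac{32}{\varepsilon\eta}e^{-\varepsilon\eta\lambda/64}\le32\lambda^{2-1/(64\eta^2)}\le\lambda^{-10}\le\eta. \tag{7}$$

Note also that $m_i^{-1/3}\le q_i$.

Let $\hat k$ attain the maximum in (1), so that $\log\hat k\ge\lambda$. Let $i^*$ be the largest $i\le L-1$ with $k_i\le\hat k$. It is at least one, because $k_1<\hat k$. Write $\nu_*,\ell_*,q_*$ for the quantities of this block. Then $\nu_*\ge n_{\hat k}$. Since $k_{i^*+1}\ge\hat k$, we also have $\ell_*\ge\log\hat k-\log(4/\eta)\ge\frac12\log\hat k$. Therefore

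$$\ell_*\ge\lambda/2,\qquad\nu_*\ell_*\ge n_1\lambda/2\ge\eta^2/2. \tag{8}$$

Call a block $i\le L-1$ *precise* if $\nu_i>\ell_i/100$. Call it *negligible* if $\nu_i\ell_i<\eta^2/2$, and *noisy* in the remaining case. Block $i^*$ is not negligible.

*Step 3: A stronger oracle.* Choose disjoint sets of arms $\tilde B_i\supseteq B_i$, for $i\le L-1$, with $|\tilde B_i|=m_{i+1}$. This is possible by (6), and it leaves a set $U$ of $k_1$ arms.

Define an auxiliary design as follows. Arms in $U$ have precision $n_1$. Arms in $\tilde B_i$ have precision $\gamma\nu_i$ if block $i$ is precise, and $\nu_i$ otherwise. Match $U$ with the first $k_1$ arms and $\tilde B_i$ with $B_{i+1}$. This shows that a rearrangement of the auxiliary design dominates $n$.

For the rest of the proof, $X$, $\mathcal L_k$, and $\rho_k$ refer to the auxiliary design. Set $X_k=Y_k$ when $k$ lies in a precise block $B_i$, and generate the other $X_k$ with fresh noise. Then

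$$\mathbb E\min_k\rho_k\le R_n^*(\theta). \tag{9}$$

*Step 4: The oracle in blocks that are not precise.* For such a block, define $x_i$, $g_i$, and $d_i$ by

$$m_i\,\mathbb E\,\bar\Phi\big(\sqrt{\nu_i}(x_i+D)\big)=q_i^2,\qquad g_i(t)=e^{-\nu_ix_it-\nu_it^2/2},\qquad d_i=\langle g_i\rangle.$$

The expectation in the first equation lies between $e^{-2\ell_i}$ and $e^{-\ell_i}$. Since $e^{-u^2}\le\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge2$, we get $\sqrt{\nu_i}(x_i+1)\ge\sqrt{\ell_i}$ and $\sqrt{\nu_i}x_i\le2\sqrt{\ell_i}$. Using $\nu_i\le\ell_i/100$,

$$x_i\ge9,\qquad\nu_ix_i^2\ge0.81\,\ell_i,\qquad\nu_ix_i\le2\sqrt{\nu_i\ell_i}\le\ell_i/5. \tag{10}$$

Except with probability at most $2q_i^2$, every $a\in\tilde B_i$ has $X_a\le x_i$, so that $g_i/\mathcal L_a$ is nonincreasing. Apply lemma S4 with the set $\tilde B_i$ and $h=\nu_ix_i+\nu_i/2$. Since $\nu_i+h\le\ell_i/3$,

$$F_i:=\max_{a\in\tilde B_i}(d_i-\rho_a)_+\qquad\text{satisfies}\qquad\mathbb EF_i\le4q_i. \tag{11}$$

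If the block is negligible, then $h\lesssim\eta$, and so $d_i\ge e^{-h}\mathbb ED\ge\mathbb ED-O(\eta)$.

*Step 5: The oracle can ignore $U$ and the negligible blocks.* Let $\rho^*$ be the smallest $\rho_k$ over the sets $\tilde B_i$ of the precise and noisy blocks. I claim that

$$\mathbb E\rho^*\le R_n^*(\theta)+O(\eta). \tag{12}$$

Let $\beta=\frac14\min\{\sqrt{\nu_*\ell_*},\ell_*\}$ and $G=\langle e^{-\beta t}\rangle$. Apply lemma S3 to $\tilde B_{i^*}$ with $W_k=e^{\beta X_k}$. Here $d=G$, and

$$\mathbb EW^2/(\mathbb EW)^2\le e^{\beta^2/\nu_*+\beta}\le e^{\ell_*/3}.$$

These weights depend only on $X$, so $\rho^*\le\mathbb E[S_1/S_0\mid X]$. Thus $\mathbb E(\rho^*-G)_+\le2q_*$. By (9), it remains to show that $\mathbb E\max_a(G-\rho_a)_+\lesssim\eta$, where $a$ ranges over $U$ and the sets $\tilde B_i$ of negligible blocks.

For negligible blocks this follows from step 4 and (7), because $G\le\mathbb ED$. For $U$ there are two cases.

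First suppose $n_1\le\lambda/200$. Then $\nu_*\le\ell_*/100$ and $\beta\ge\sqrt{n_1\lambda/32}$, by (8). Except with probability at most $e^{2\eta\lambda-\lambda/200}\le\eta$, every $a\in U$ has $Z_a\le\sqrt\lambda/10$. For such an arm and $t\in[0,1]$,

$$-(\log\mathcal L_a)'(t)\le\sqrt{n_1}Z_a+n_1\le\big(0.1+200^{-1/2}\big)\sqrt{n_1\lambda}\le\beta.$$

Hence $e^{-\beta t}/\mathcal L_a(t)$ is nonincreasing. Lemma S4, with the set $\tilde B_{i^*}$, gives $\mathbb E\max_{a\in U}(G-\rho_a)_+\le\eta+2q_*$.

Now suppose $n_1>\lambda/200$, so that $\beta\ge\lambda/80$. Jensen's inequality, applied under the distribution of $D$ tilted by $e^{-\beta D}$, gives $\mathbb Ee^{\beta(G-D)}\le1$. Two more applications of Jensen's inequality give

$$\mathbb E\max_{a\in U}(G-\rho_a)_+\le\mathbb E\max_{a\in U}(G-D_a)_+\le\frac{\log(1+k_1)}{\beta}\lesssim\eta.$$

This proves (12).

*Step 6: The shortlist rule in noisy blocks.* For a noisy block, let $A_i=\{k\in B_i:Y_k>x_i/\gamma\}$. If this set is nonempty, it is a type 2 shortlist. An arm with regret $t$ belongs to it with probability $h_i(t)=\bar\Phi(u')$, where $u'=\sqrt{\gamma\nu_i}(x_i/\gamma+t)$. We have

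$$-(\log h_i)'(t)\ge\nu_i(x_i+\gamma t)\ge-(\log g_i)'(t),$$

and so $\langle h_i\rangle\le d_i$.

Next let $u=\sqrt{\nu_i}(x_i+t)$. By (10) and $\gamma\le3/2$,

$$u^2-u'^2=\nu_i(\gamma-1)(x_i^2/\gamma-t^2)\ge\varepsilon\ell_i/4.$$

By (4) and the definition of $x_i$, it follows that $\mathbb E|A_i|\ge q_i^2e^{\varepsilon\ell_i/8}=q_i^{-2}$.

Define $F_i'=(\bar D_{A_i}-d_i)_+$ if $|A_i|\ge q_i^{-2}/2$, and $F_i'=1$ otherwise. Lemma S3 applies to $B_i$ with $W_k=\mathbb 1(k\in A_i)$ and $\kappa\le q_i$. Together with Markov's inequality, it gives $\mathbb EF_i'\le4q_i$.

Every type 2 shortlist in block $i$ has $\log(1/w_A)\lesssim\ell_i$, by (6). So when $|A_i|\ge q_i^{-2}/2$,

$$p_{A_i}^2\lesssim\frac{\ell_iq_i^2}{\varepsilon\nu_i}\lesssim\frac{\ell_i^2q_i^2}{\varepsilon\eta^2}\lesssim\frac{q_i}{\varepsilon^3\eta^2}\le\lambda^{-5}\le\eta^2.$$

Let $Q=\min\{1,\min_A(\bar D_A+2p_A)\}$, with the inner minimum over all shortlists. We have shown that

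$$Q\le d_i+F_i'+O(\eta)\qquad\text{for every noisy block }i. \tag{13}$$

*Step 7: The shortlist rule in precise blocks.* The winner of a precise block $B_i$ is a shortlist. By (6) and (2), its penalty satisfies

$$p_A^2\lesssim\frac{\log(\ell_i/\eta)}{\varepsilon\ell_i}\lesssim\frac{\log\lambda}{\varepsilon\eta\lambda}\le\eta^2.$$

Let $a_i$ be the arm with the largest $X_k$ in $\tilde B_i$. If $a_i\in B_i$, it is that winner. Hence

$$Q\le D_{a_i}+\mathbb 1(a_i\notin B_i)+O(\eta)\qquad\text{for every precise block }i. \tag{14}$$

*Step 8: Conclusion.* Let $I$ be the first precise or noisy block whose set $\tilde B_I$ attains $\rho^*$. By lemma S2, $\rho_{a_I}=\rho^*$. Permuting arms within the sets $\tilde B_i$ changes neither the distribution of $X$ nor the value of $I$. Given $I$, the arm $a_I$ is therefore uniform on $\tilde B_I$. By (6), $\mathbb P(a_I\notin B_I)\le2\eta$.

When $I$ is precise, use (14) and $\mathbb E[D_{a_I}\mid X]=\rho^*$. When $I$ is noisy, use (13) and $d_I\le\rho^*+F_I$. This gives

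$$\mathbb EQ\le\mathbb E\rho^*+\sum_{i\text{ noisy}}\mathbb E(F_i+F_i')+O(\eta)\le R_n^*(\theta)+O(\eta),$$

by (7), (11), and (12). By lemma S1, the regret of the shortlist rule is at most $\mathbb EQ+\eta$. □

**Proof of corollary 1** Take $\varepsilon=\lambda^{-1/2}$ and $\eta=(\log\lambda/\sqrt\lambda)^{1/3}$. Apply theorem 1 to the design $n/(1+\varepsilon)$, which has the same $\lambda$. Part (b) gives the first claim.

If $n_1/n_K$ is bounded, part (a) bounds the excess regret by $o(\sqrt{\log K/n_1})$. Let $\bar R(n)$ be the minimax regret. Rescaling shows that $R^*_{n/(1+\varepsilon)}(\theta)\le\sqrt{1+\varepsilon}\,\bar R(n)$. It thus suffices to show that $\bar R(n)\gtrsim\sqrt{\log K/n_1}$. Let one treatment have welfare $\sqrt{\log K/n_1}$ and the rest zero. By (5), any rule finds it with probability at most $1/2+o(1)$. □

**Proof of theorem 2** *The design.* Let $b=\log K$, and set

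$$T=\max\{\varepsilon b,\sqrt{\log b}\},\qquad\alpha=1/T,\qquad N=\sqrt{(\log b)/T},\qquad J=\lfloor b^{1/8}\rfloor.$$

Then $T\to\infty$, $N\to\infty$, $N=o(T)$, and $NT=o(\log J)$.

For $i=1,\dots,J$, let $u_i=ib^{-1/4}$ and $z_i=ze^{-\alpha u_i}$, where $z$ solves $\sum_i1/\bar\Phi(z_i)=K$. Then $z_i\sim z\sim\sqrt{2b}$, uniformly in $i$. Round each $1/\bar\Phi(z_i)$ up or down to an integer $m_i$ so that $\sum_im_i=K$. Note that $m_i\phi(z_i)\sim z$. Class $i$ consists of $m_i$ arms with precision $e^{2u_i}=1+o(1)$.

Under the prior $\Pi_j$, treatments are independently *good* with probability $p_j$. A good treatment has welfare $t_j$, and the others have welfare zero, where

$$t_j=(1-\alpha)z_je^{-u_j}\sim\sqrt{2b},\qquad p_j=\frac NT\,\frac{\phi(z_j)}{\phi(\alpha z_j)}.$$

Below, each estimate is standardized to have unit variance.

*A rule that knows $j$.* In the design $n$, let $\delta_j$ choose the winner of class $j$. Let $y=\alpha z_j$, which tends to infinity, and consider the threshold $z_j+1/y$. By (4), the expected number of bad arms of class $j$ above it is $O(e^{-T})$. Under $\Pi_j$, the number of good arms above it is binomial with mean

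$$m_jp_j\bar\Phi(y+1/y)\gtrsim m_jp_j\phi(y)/y\gtrsim N.$$

So $\delta_j$ chooses a good treatment with probability tending to one.

*The information in the data.* Now consider the design $(1+\varepsilon)n$. Let $P_j$ be the distribution of the data under $\Pi_j$. Let $P_0$ be their distribution when all welfare values are zero. Fix $i$ and $j$. A good arm in class $i$ has standardized mean $s=t_je^{u_i}\sqrt{1+\varepsilon}$. The likelihood ratio of one arm in this class is

$$1-p_j+\omega(x),\qquad\omega(x)=p_je^{sx-s^2/2}.$$

Let $v=u_i-u_j$, $H=\omega(z_i)$, and $\zeta=z_i/s$. Since $v$ and $\varepsilon$ are $o(\alpha)$, we have $\zeta-1\sim\alpha$.

When $\varepsilon=0$, we have $sz_i-s^2/2=z_j^2f(v)$, where

$$f(v)=(1-\alpha)e^{(1-\alpha)v}-\tfrac12(1-\alpha)^2e^{2v}.$$

Here $f(0)=(1-\alpha^2)/2$, $f'(0)=0$, and $f''=-1+o(1)$ on the relevant range. The factor $\sqrt{1+\varepsilon}$ changes $s$ by $O(\varepsilon z)$. Since $z_i-s=O(\alpha z)$, it changes $sz_i-s^2/2$ by $O(\alpha\varepsilon z^2)=O(1)$. For large $K$, therefore,

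$$H\lesssim(N/T)e^{-bv^2/2},\qquad\text{and in particular } H\le1.$$

Let $\psi=\mathbb E_0[\omega\log(1+\omega)]$ for one arm of class $i$. Use $\phi(z_i+x)\le\phi(z_i)e^{-z_ix}$ and substitute $w=He^{sx}$:

$$m_i\psi\le\frac{m_i\phi(z_i)}{s}H^\zeta\int_0^\infty w^{-\zeta}\log(1+w)\,dw\lesssim\frac H{\alpha^2}\lesssim NTe^{-bv^2/2}. \tag{15}$$

For $i\ne j$ we have $bv^2\ge\sqrt b$. Hence the sum of (15) over $i\ne j$ tends to zero.

*No rule finds a good treatment.* Jensen's inequality gives $\mathbb E_0\log(1-p_j+\omega)\le0$. The Kullback–Leibler divergence contributed by one arm is therefore at most $\psi$. By (15), $\mathrm{KL}(P_j\|P_0)\lesssim NT=o(\log J)$. By (5), for every rule $\delta$ there is a $j$ such that $\delta$ chooses from class $j$ with $P_j$-probability $o(1)$, uniformly in $\delta$.

Under $\Pi_j$, the posterior probability that arm $k$ is good is $r_k=\omega/(1-p_j+\omega)$. It satisfies

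$$\mathbb E_jr_k^2=\mathbb E_0\frac{\omega^2}{1-p_j+\omega}\le2\psi.$$

The probability that $\delta$ chooses a good arm outside class $j$ is at most $\mathbb E_j\max_kr_k\le(\sum_k\mathbb E_jr_k^2)^{1/2}$, where $k$ ranges over the other classes. This is $o(1)$ by (15).

Since $\Pi_j$ is exchangeable, we conclude that

$$\int\big[R_{(1+\varepsilon)n}(\delta,\theta)-R_n(\delta_j,\theta)\big]\,d\Pi_j(\theta)\ge(1-o(1))\,t_j.$$

Some state in the support of $\Pi_j$ thus has $\mathcal E_\varepsilon(\delta,\theta)\ge(1-o(1))t_j$. That state is not constant, so $\Delta(\theta)=t_j$. Finally, excess regret never exceeds $\Delta(\theta)$. □

**Proof of theorem 3** Let $z=\sqrt{2\log K}$, $\sigma=(1+\varepsilon)^{-1/2}$, and $\sigma_0=M^{-1/2}<\sigma$. The rule sees standard errors $\sigma\sigma_0$ in the precise half and $\sigma$ in the noisy half. Call its scores in the two halves $f_1$ and $f_2$. The oracle sees standard error $\sigma_0$ in the precise half. Let $\tau=(\sigma_0+\sigma)/4$, and fix

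$$\tau+\sigma\sigma_0/2<c_1<c_2<c_3<c_4<\sigma.$$

First suppose $f_1(c_1z)\le f_2(c_4z)$. Let $\lceil K^{1/4}\rceil$ good treatments have welfare $\tau z$, and let the rest have welfare zero. In a half with standard error $s$, the largest good estimate is $(\tau+s/2+o_p(1))z$. The largest bad estimate is $(s+o_p(1))z$.

Since $\tau>\sigma_0/2$, the oracle achieves regret $o(z)$ by choosing the winner of the precise half. For the rule, with probability tending to one, all precise estimates are below $c_1z$, while the noisy winner is above $c_4z$ and is bad. The rule chooses that arm. So $\mathcal E_\varepsilon/\Delta=1-o(1)$.

Now suppose $f_1(c_1z)>f_2(c_4z)$. Let one treatment have welfare $c_3z$, one have $c_2z$, and the rest have $-2z$. The oracle's regret is $o(z)$. With probability tending to $1/4$, the best treatment is in the noisy half with an estimate below $c_4z$, and the second best is in the precise half with an estimate above $c_1z$. The rule then misses the best treatment. So

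$$\frac{\mathcal E_\varepsilon}{\Delta}\ge\frac{c_3-c_2}{4(c_3+2)}-o(1).$$

The error terms in both cases do not depend on the scores. □

## B Permutation inequalities

This appendix applies to any design, under the normalization $D_k\in[0,1]$. The first lemma adapts the transposition argument of Lehmann (1966) to arms with different precisions.

**Lemma S2** *Let $a$ and $b$ be arms.*

*(i) If $g$ is positive and $g/\mathcal L_a$ is nonincreasing on $[0,1]$, then*

$$\mathbb E\big[(D_a-D_b)\,g(D_b)/\mathcal L_b(D_b)\,\big|\,X\big]\ge0.$$

*In particular, if the two arms have the same precision and $X_b\ge X_a$, then $\rho_b\le\rho_a$.*

*(ii) If $o_k$ is the oscillation of $\log\mathcal L_k$ on $[0,1]$, then $|\rho_a-\rho_b|\le(o_a+o_b)/2$.*

**Proof** The case $a=b$ is trivial. Otherwise, the posterior probability that $(D_a,D_b)=(s,t)$ has the form $P(s,t)=c(s,t)\mathcal L_a(s)\mathcal L_b(t)$. The function $c$ is nonnegative and symmetric, because $\pi$ is uniform. The expectation in (i) equals

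$$\frac12\sum_{s,t}c(s,t)\mathcal L_a(s)\mathcal L_a(t)\,(s-t)\left[\frac{g(t)}{\mathcal L_a(t)}-\frac{g(s)}{\mathcal L_a(s)}\right]\ge0.$$

Taking $g=\mathcal L_b$ gives the special case.

For (ii), write $\rho_a-\rho_b=\frac12\sum_{s,t}(s-t)[P(s,t)-P(t,s)]$. The two probabilities differ by a factor of at most $e^{o_a+o_b}$. Their difference is therefore at most $\tanh((o_a+o_b)/2)$ times their sum. □

**Lemma S3** *Consider $m$ arms with a common precision, and let $W_k=f(D_k,X_k)\ge0$ for a fixed function $f$, with $0<\mathbb EW^2<\infty$. Define*

$$S_0=\sum_kW_k,\qquad S_1=\sum_kD_kW_k,\qquad d=\frac{\mathbb ES_1}{\mathbb ES_0},\qquad\kappa^2=\frac{\mathbb EW^2}{m(\mathbb EW)^2}.$$

*Then, with the convention $0/0=1$,*

$$\mathbb E\left|\frac{S_0}{\mathbb ES_0}-1\right|\le\kappa,\qquad\mathbb E\left|\frac{S_1}{\mathbb ES_0}-d\right|\le\kappa,\qquad\mathbb E\left|\frac{S_1}{S_0}-d\right|\le2\kappa.$$

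**Proof** The $D_k$ are sampled without replacement, and the noise terms are independent. Distinct summands of either sum therefore have nonpositive covariance. Both sums have variance at most $m\mathbb EW^2$, which gives the first two bounds. The third follows because $S_1\le S_0$ implies $|S_1/S_0-S_1/\mathbb ES_0|\le|1-S_0/\mathbb ES_0|$. □

The last lemma limits what the oracle can learn about one arm by elimination from the others.

**Lemma S4** *Suppose the design contains a set of $m$ arms with common precision $\nu$. Let $g$ be a fixed, positive, nonincreasing function on $[0,1]$ with $g(0)\le e^hg(1)$. Let $\mathcal A$ be the random set of all arms $a$ in the design for which $g/\mathcal L_a$ is nonincreasing. Then*

$$\mathbb E\max_{a\in\mathcal A}(\langle g\rangle-\rho_a)_+\le2\sqrt{e^{\nu+h}/m},$$

*where the maximum over an empty set is zero.*

**Proof** For $b$ in the given set, let

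$$W_b=g(D_b)/\mathcal L_b(D_b)=g(D_b)\exp\big(\sqrt\nu D_bZ_b-\nu D_b^2/2\big).$$

Given $D_b$, the exponential factor has mean one and second moment at most $e^\nu$. Lemma S3 therefore applies with $d=\langle g\rangle$ and $\kappa^2\le e^{\nu+h}/m$.

For $a\in\mathcal A$, summing lemma S2(i) over $b$ gives $\mathbb E[D_aS_0-S_1\mid X]\ge0$. Since $0\le D_a\le1$,

$$\langle g\rangle-\rho_a\le\mathbb E\left[\left|\frac{S_0}{\mathbb ES_0}-1\right|+\left|\frac{S_1}{\mathbb ES_0}-\langle g\rangle\right|\ \middle|\ X\right].$$

The right side does not depend on $a$, and its mean is at most $2\kappa$. □
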